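# High-Degree Koopman LQR Fitted to Local Data Generically Needs a Stabilizing Logging Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Koopman controller is designed on a lifted linear model and deployed on re-encoded measurements, so a stable latent loop need not give a stable plant. We show that a rich dictionary and a close fit can force this failure. We study least-squares models with a linear input, for any smooth dictionary whose Taylor polynomials form a basis up to degree $d$. The data are local: for each $d$, the sampling radius and the relative exploration amplitude are sufficiently small.

For almost every controllable linearization, with $n$ states and any number of inputs, and with high probability over polynomially many noisy samples, Koopman LQR of high degree stabilizes the plant if and only if the linear policy that logged the data already does. Otherwise its gain at the target is within $\exp(-cd^{n+1})$ of the logging gain. With one input, generic noise-free data and a generic unstable logging loop, *every* gain that stabilizes a high-degree latent model leaves the plant unstable. This happens already at $d=2$ if the logging loop has a single unstable eigenvalue and that eigenvalue is positive. The cause is that the model contains the products of the loop's eigenvalues and must stabilize them. We also prove two fixed-scale obstructions, for Taylor-accurate models of generic plants and for a scalar linear plant with Gaussian data.

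**Keywords:** Koopman operator, linear-quadratic regulation, stability certificates

## 1 Introduction

Koopman control fits a linear model to a dictionary of observables and designs a linear controller for that model. The usual stability test asks whether the latent closed loop is Schur. Abuduweili and Liu (2026) showed that this test can be wrong on the plant, and that it is right when the model matches the plant to first order at the target. In their experiments, every tested least-squares model with a quadratic or cubic dictionary passed the test and failed on the plant.

Can such failures be removed by a larger dictionary, by data nearer the target, or by a better choice of latent gain? We answer this question in the regime that appears most favorable. The data are concentrated at the target, the exploration is small, and the relative fitting error tends to zero in every latent coordinate.

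In this regime the model learns the eigenvalues $\lambda_i$ of the loop that produced the data. It also learns their products $\lambda^\alpha$, which we call *harmonics*. At the target, the input has no first-order effect on a harmonic. Least squares generically assigns it one, averaged over the data, and a certified gain must use that effect to stabilize every unstable harmonic.

Our main result is a dichotomy for generic plants, high degree and random local data (Theorem 5). If the logging loop is stable, Koopman LQR approximates the physical LQR gain. If the logging loop is unstable, Koopman LQR reproduces the logging gain and the plant stays unstable. Open-loop data from an unstable plant therefore give a certified controller with almost zero gain at the target. A plain linear fit to the same data gives a stabilizing controller.

With one input, changing the design method does not help. For generic plants and generic noise-free local data, the certified gains and the plant-stabilizing gains are disjoint at high degree when the logging loop is unstable (Theorem 6). A weaker conclusion needs no genericity of the data and covers cart-poles at every degree $d\ge2$. Section 6 gives two results at a fixed scale.

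## 2 Related Work

**Koopman models for control.** We analyze the least-squares predictor of Korda and Mezić (2018). Exact linear-input liftings exist only for special plants (Shang et al., 2026; Heeg and Worthmann, 2026). Those results concern modeling error and do not decide whether an approximate model gives a stabilizing controller. Do et al. (2024) observe that large dictionaries can improve state prediction while degrading control, and they recommend closed-loop data. Theorem 5 gives a regime in which stabilizing closed-loop data are necessary and sufficient.

**Stability transfer.** Shang et al. (2025) prove stability under a sufficiently small proportional prediction error. Abuduweili and Liu (2026) prove it under the *tangent invariance* equations $AJ=JA_f$ and $B=JB_f$, and give a margin for approximate matching. Both conditions are sufficient, and their failure does not imply instability. We prove instability.

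**Harmonics.** The closest precursor of our mechanism is an example of Brunton et al. (2016, Section 5.2), where the square of an unstable coordinate is an uncontrollable mode and LQR returns no gain. Bartzioka and Khosravi (2026) bound the controllability rank of exact lifts and note that approximate models need not obey the bound. We determine what happens when a fitted model is controllable and LQR does return a gain.

Several ingredients are classical. Taylor truncations have product eigenvalues (see Mauroy and Mezić, 2024). Smooth dictionaries reduce to polynomials at small scales (de Boor and Ron, 1990). Our sign argument is related to parity interlacing (Youla et al., 1974).

## 3 Background and Problem Setup

The plant is $x^+=f(x,u)$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f\in C^2$ and $f(0,0)=0$. Its linearization $(A_f,B_f)$ at the origin is controllable. We write $\rho(\cdot)$ for spectral radius and $\chi_X(s)=\det(sI-X)$.

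**Latent and deployed loops.** A model consists of a lifting $\Phi:\mathbb R^n\to\mathbb R^N$ and a predictor $z^+=Az+Bu$. We require $\Phi(0)=0$ and $C\Phi(x)=x$ with $C=[I\ \ 0]$, and set $J=D\Phi(0)$. A gain $K$ is *certified* if $\rho(A-BK)<1$. The deployed loop and its Jacobian are
$$g(x)=f(x,-K\Phi(x)),\qquad F=A_f-B_fKJ.$$
The target is locally exponentially stable if $\rho(F)<1$ and unstable if $\rho(F)>1$.

**Koopman LQR.** Fix $Q,R\succ0$. Koopman LQR uses the stabilizing Riccati solution for $(A,B,C^\top QC,R)$, so its gain is certified. Koopman MPC with this terminal cost and inactive constraints applies the same feedback. We write $K_\star$ for the LQR gain of $(A_f,B_f,Q,R)$.

Let $\psi(x)=(x^\alpha)_{1\le|\alpha|\le d}$, ordered by degree. It has $N_d=\binom{n+d}{n}-1$ entries.

**Definition 1 (Dictionary of degree $d$).** A lifting has *degree* $d\ge2$ if it is $C^{d+1}$, has $N=N_d$ components, and their Taylor polynomials of degree $d$ are linearly independent.

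Monomials qualify. So, almost surely, does the state together with $N_d-n$ random Fourier features, or Gaussian radial basis functions with random centers, shifted to vanish at zero. Indeed, their Taylor coefficients are linearly independent analytic functions of the parameters, which we draw from a density.

**Local data.** A *design* is a list $(\xi_j,\omega_j,e_j)_{j\le M}$ with $|\xi_j|\le1$ such that the vectors $(\psi(\xi_j),\omega_j)$ span $\mathbb R^{N_d+m}$. Given a logging gain $K_0$, a radius $r$ and an exploration level $\sigma$, the data are
$$x_j=r\xi_j,\qquad u_j=-K_0x_j+r\sigma\omega_j,\qquad y_j=f(x_j,u_j)+r\sigma e_j.$$
Open-loop data have $K_0=0$, and noise-free data have $e_j=0$. The fitted model minimizes
$$\sum_j|\Phi(y_j)-A\Phi(x_j)-Bu_j|^2.$$
Locality is measured by $\varepsilon=\max(\sigma,r/\sigma)$. When $\varepsilon$ is small, exploration is small relative to the state and large relative to the plant's nonlinear remainder.

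### 3.1 The Harmonics of the Logging Loop

Let $A_0=A_f-B_fK_0$ have eigenvalues $\lambda_1,\dots,\lambda_n$, with $|\lambda_1|=\rho_0:=\rho(A_0)$. Write $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$ and
$$\Delta_d(s)=\prod_{2\le|\alpha|\le d}(s-\lambda^\alpha),\qquad h_d=\sum_{2\le|\alpha|\le d}\log\max(1,|\lambda^\alpha|).$$
Linear maps preserve homogeneous degree. Hence $\psi(A_0x)=\mathsf A\psi(x)$, where $\mathsf A=\operatorname{diag}(A_0,A_H)$ and $\chi_{A_H}=\Delta_d$.

**Definition 2 (Generic loop).** The matrix $A_0$ is *non-Liouville* if there is $c>0$ such that $|\lambda^\alpha-\lambda_i|\notin(0,e^{-c|\alpha|})$ for all $i$ and $|\alpha|\ge2$. It is *generic* if, in addition, the numbers $\lambda^\alpha$ with $|\alpha|\ge1$ are nonzero, distinct and off the unit circle.

Almost every matrix is generic (Appendix A). Every matrix with algebraic entries is non-Liouville, by Liouville's inequality.

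Let $W_j\in\mathbb R^m$ be the residuals from regressing the $\omega_j$ on the $\psi(\xi_j)$, and let $\Sigma=\sum_jW_jW_j^\top$.

**Lemma 3 (Local limit).** Fix a dictionary of degree $d$ and a design, and measure states and inputs in units of $r$. There are latent coordinates with $C=[I\ \ 0]$ and $J=[I;0]$ in which the following holds as $\varepsilon\to0$. The lifting converges to $\psi$ locally uniformly, the fitting residuals are $O(\sigma)$, and
$$A-BK_0C\to\mathsf A,\qquad B\to\mathsf B:=\sum_jD\psi(A_0\xi_j)(B_f\omega_j+e_j)W_j^\top\Sigma^{-1}.\tag{1}$$
For noise-free data, $C\mathsf B=B_f$.

These coordinate changes do not affect certification, $KJ$, or the LQR feedback law.

**Lemma 4 (Size of the harmonics).** Let $A_0$ be invertible and non-Liouville with $\rho_0>1$. Then $h_d=\Theta(d^{n+1})$. For each $i$, either $\Delta_d(\lambda_i)=0$ or $\log|\Delta_d(\lambda_i)|=h_d+O(d^n)$.

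Thus the total instability $h_d$ exceeds the latent dimension by a factor of order $d$. This gap drives the high-degree results.

## 4 When Does Koopman LQR Stabilize the Plant?

Fix a noise level $\tau>0$ and a probability density on the unit ball that is bounded away from zero. A *random design* has independent entries, with $\xi_j$ drawn from this density, $\omega_j\sim\mathcal N(0,I)$ and $e_j\sim\mathcal N(0,\tau^2I)$. Its size $M=M_d$ satisfies $M\ge d^{3n+3}$ and $\log M=o(d)$.

**Theorem 5 (Stability is inherited from the logging policy).** Let $A_0$ be generic, with $n$ and $m$ arbitrary. With probability $1-O(d^{-2})$ over the random design, the following holds for every dictionary of degree $d$ and all sufficiently small $\varepsilon$. The Koopman LQR gain $K$ exists, and:

(a) if $\rho(A_0)<1$, then $\|KJ-K_\star\|=O(1/d)$ and $\rho(F)<1$;

(b) if $\rho(A_0)>1$, then $\|KJ-K_0\|\le\exp(-cd^{n+1})$ and $\rho(F)>1$.

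The constant $c>0$ and the implied constants do not depend on $d$ or the dictionary. The threshold for $\varepsilon$ may depend on both, and on the plant and design.

The proof compares two latent costs. The model can regulate a physical perturbation at cost $\exp(O(d^n))$. Any immediate unit departure from the logging policy excites the harmonics, and removing that excitation costs at least $\exp(cd^{n+1})$. The optimal plan therefore postpones its correction. On the plant, re-encoding restarts the plan at every step, so to first order the correction is almost never applied. Appendix B gives the proof.

The dichotomy is caused by the lifting. With $\Phi(x)=x$ there are no harmonics, and the fit recovers $(A_f,B_f)$ up to noise for every $K_0$. Part (a) then suggests a remedy: stabilize with a linear fit, and collect the lifted model's data under that feedback. Tangent invariance need not be imposed.

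## 5 Can Another Certified Gain Do Better?

Suppose $m=1$ and the data are noise-free. Write $\mathsf B=[B_f;B_H]$ and $K'=K-K_0C=[K_x\ \ K_H]$. In the limit model the latent loop is $A_{\rm cl}=\mathsf A-\mathsf BK'$, while $F=A_0-B_fK_x$. The rank-one determinant formula gives
$$\chi_{A_{\rm cl}}(s)=\chi_F(s)\Delta_d(s)+\chi_{A_0}(s)\,K_H\operatorname{adj}(sI-A_H)B_H.$$
At every eigenvalue $\lambda$ of $A_0$, and for every gain,
$$\chi_{A_{\rm cl}}(\lambda)=\Delta_d(\lambda)\,\chi_F(\lambda).\tag{2}$$
The ratio of the two characteristic polynomials at $\lambda$ is fixed before the gain is chosen. If it has the wrong sign or size, the two loops cannot both be stable.

**Theorem 6 (Every certified gain fails).** Let $m=1$ and $\rho(A_0)>1$. Fix a dictionary of degree $d$ and assume one of the following:

1. $A_0$ is invertible and non-Liouville, and $d$ exceeds a threshold depending only on $A_0$;
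2. $d=2$, and $A_0$ has exactly one eigenvalue outside the closed unit disc, which is simple and positive;
3. $d\ge2$, and $1$ is an eigenvalue of $A_0$.

Then:

(a) For every noise-free design, every $\delta\in(0,1]$ and all sufficiently small $\varepsilon$, each certified gain either has $\rho(F)>1$ or gives $|g(x)|>r$ for some $|x|\le\delta r$.

(b) If $A_0$ is also generic, then for almost every noise-free design of any size $M>N_d$ and all sufficiently small $\varepsilon$, certified gains exist and all of them satisfy
$$\rho(F)>1,\qquad \log\|KJ-K_0\|=-h_d+O(d^n).$$

Under (b), passing the latent test proves that the plant is unstable. This covers pole placement, robust state-feedback synthesis and every choice of LQR weights. Part (a) allows one other outcome: a state in an arbitrarily small fraction of the data region is thrown out of that region in one step.

Condition 3 holds for upright cart-poles with open-loop data, because the dynamics do not depend on the cart position. Three of the four unstable benchmarks of Abuduweili and Liu (2026) are of this type. The proof is in Appendix C.

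## 6 Obstructions at a Fixed Scale

In this section $K_0=0$, and no data radius tends to zero. Proofs are in Appendix D.

### 6.1 Can a Different Encoder Avoid the Harmonics?

Call a model *accurate to order $d$* if $\Phi$ is $C^d$ and $\Phi(f(x,0))=A\Phi(x)+o(|x|^d)$. Its dimension, input matrix and training method are arbitrary.

**Theorem 7 (Arbitrary encoders).** Let $A_f$ be generic with $\rho(A_f)>1$, let $d\ge2$, and let $f(\cdot,0)$ be $C^d$. Suppose its Taylor coefficients of degrees $2,\dots,d$ avoid a certain proper algebraic set. Then every model accurate to order $d$ has all $\lambda^\alpha$, $1\le|\alpha|\le d$, as eigenvalues. Denote the remaining eigenvalues by $\mu_1,\dots,\mu_{N-N_d}$.

(a) If $\operatorname{range}B\subseteq\operatorname{range}J$, no gain is certified.

(b) Suppose $m=1$ and no $\mu_j$ equals $\lambda_1$. Let $w$ be a left eigenvector of $A$ for $\lambda_1$, and set $\gamma=wB/(wJB_f)$. A certified gain with $\rho(F)\le1$ can exist only if
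$$|\gamma|\prod_j|\lambda_1-\mu_j|\le\exp(-h_d+O(N)).$$

Part (a) extends the example of Brunton et al. (2016). For these plants, a model cannot be tangent-invariant, stabilizable and accurate to second order at once. In (b), $\gamma$ compares the modeled and true input effects on the unstable mode. A model of minimal dimension can succeed only by underestimating that effect by a factor $\exp(-cd^{n+1})$, for large $d$.

For example, take the plant $x^+=1.1x+0.2x^2+u$ of Abuduweili and Liu (2026), with $\Phi=(x,x^2)$. Second-order accuracy forces $A=\left[\begin{smallmatrix}1.1&0.2\\0&1.21\end{smallmatrix}\right]$. For $B=[1;b]$,
$$\chi_{A-BK}(1.1)=(0.11-0.2b)(F-1.1).$$
For every nonzero $b<0.55$ the model is controllable, and every certified gain gives $F>1.1$. The feedback makes the plant more unstable than it was in open loop.

### 6.2 Is Small Exploration Essential?

For a scalar linear plant, the failure persists with a fixed data distribution and any exploration level.

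**Proposition 8 (Fixed Gaussian data).** Let $x^+=ax+u$ with $a>1$. Let $x$ and $u$ be independent nondegenerate Gaussians with $\mathbb Ex>0$ and $\mathbb Eu=0$. Obtain $(A,B)$ by population least squares on $(x,\dots,x^d)$, with an intercept that is then discarded. There is $\vartheta<1$ such that certified gains exist for every $d$, and all of them satisfy $|KJ|=O(\vartheta^d)$ uniformly. For large $d$, all leave the plant unstable.

## 7 Conclusion and Limitations

A high-degree model fitted to local data contains the harmonics of its logging loop. For generic plants, stabilizing these harmonics prevents Koopman LQR from correcting an unstable logging policy. With one input and generic noise-free data, it prevents every certified gain from doing so.

Theorems 5 and 6 fix $d$ before taking $\varepsilon$ small, and they give no practical threshold for $\varepsilon$. They are consistent with the polynomial-dictionary failures reported by Abuduweili and Liu (2026), but do not cover those experiments. We have not settled ordinary least squares for a nonlinear plant with a fixed data distribution and $d\to\infty$. The multi-input result concerns LQR, and its proof uses a positive, arbitrarily small noise level. Nonsmooth dictionaries and designs that leave latent modes unstable are outside our results.

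## Appendix A. Proofs of the Preliminary Results

**Almost every matrix is generic.** Near a matrix with simple nonzero eigenvalues, take one log-modulus for each real eigenvalue, and one log-modulus and one argument for each conjugate pair. These form part of a smooth coordinate system.

For $\nu\in\mathbb Z^n\setminus\{0\}$, both $\log|\lambda^\nu|$ and $\arg\lambda^\nu$ are affine in these coordinates with integer slopes, and at least one is nonconstant. The set $\{|\lambda^\nu-1|<t\}$ therefore has local measure $O(t)$, uniformly in $\nu$. This gives distinctness almost everywhere. Borel–Cantelli with $t=e^{-\|\nu\|_1}$ gives the non-Liouville bound. Finally, $\log|\lambda^\alpha|$ is nonconstant for every nonzero $\alpha\ge0$, so it vanishes only on a null set. ∎

**Proof of Lemma 3.** Write $\Phi=T\psi+O(|x|^{d+1})$ with $T$ invertible, and set
$$\Phi_r(\xi)=\operatorname{diag}(r^{-|\alpha|})\,T^{-1}\Phi(r\xi).$$
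Then $\Phi_r=\psi+O(r)$ on compact sets, $C\Phi_r(\xi)=\xi$, and $D\Phi_r(0)=[I;0]$. Least squares commutes with this change of coordinates.

Since $y_j/r=A_0\xi_j+\sigma(B_f\omega_j+e_j)+O(r)$,
$$\Phi_r(y_j/r)-\mathsf A\Phi_r(\xi_j)=\sigma\bigl[D\psi(A_0\xi_j)(B_f\omega_j+e_j)+O(\varepsilon)\bigr].$$
The prediction is $(A-BK_0C)\Phi_r(\xi_j)+\sigma B\omega_j$. Hence $(A-BK_0C-\mathsf A)/\sigma$ and $B$ are the coefficients from regressing the bracket on $(\Phi_r(\xi_j),\omega_j)$.

The limiting regressors have full rank, so these coefficients converge and the residuals of the original fit are $O(\sigma)$. Eliminating the regressors $\psi(\xi_j)$ gives (1). The last claim follows from $\sum_j\omega_jW_j^\top=\Sigma$. ∎

**Proof of Lemma 4.** There are $O(d^n)$ terms in $h_d$, each $O(d)$. For a sufficiently small fixed $\theta\in(0,1/4]$, every index in
$$\mathcal I_\theta=\bigl\{(\lceil d/2\rceil,0,\dots,0)+\nu:\ \nu\in\mathbb N^n,\ |\nu|\le\theta d\bigr\}\tag{3}$$
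has $|\lambda^\alpha|\ge\rho_0^{d/4}$. This set has $\Theta(d^n)$ elements, so $h_d=\Theta(d^{n+1})$.

The ratios $|\lambda_i-\lambda^\alpha|/\max(1,|\lambda^\alpha|)$ are bounded above. They are also bounded away from zero unless $|\lambda_i|/2\le|\lambda^\alpha|\le2|\lambda_i|$. Only $O(d^{n-1})$ indices lie in that range, because fixing $\alpha_2,\dots,\alpha_n$ leaves boundedly many values of $\alpha_1$. Each such ratio is zero or at least $e^{-O(d)}$. Multiplying the ratios proves the claim. ∎

**Eigencoordinates.** For generic $A_0$, let $Y$ be the image of the unit ball under $A_0$. Choose left eigenvectors $\ell_i$ of $A_0$ with $\max_{y\in Y}|\ell_iy|=1$, and put $\varphi_\alpha(y)=\prod_i(\ell_iy)^{\alpha_i}$. In the basis $(\varphi_\alpha)$, the matrix $\mathsf A$ is $\operatorname{diag}(\lambda^\alpha)$ and row $\alpha$ of $\mathsf B$ is $\beta_\alpha^\top\Sigma^{-1}$, where
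$$\beta_\alpha=\sum_j\bigl[\nabla\varphi_\alpha(A_0\xi_j)^\top(B_f\omega_j+e_j)\bigr]W_j.\tag{4}$$
The eigenvalues are distinct, so $(\mathsf A,\mathsf B)$ is controllable exactly when every $\beta_\alpha$ is nonzero.

## Appendix B. Proof of the Dichotomy

We use three published facts.

- **Riccati equations** (Lancaster and Rodman, 1995). A stabilizable system with no unobservable eigenvalue on the unit circle has a unique stabilizing solution $P\succeq0$. It persists and varies smoothly under small changes of the matrices.
- **Markov inequality on the ball** (Kellogg, 1928). A real polynomial $p$ of degree at most $d$ satisfies $\sup|\nabla p|\le d^2\sup|p|$ on the unit ball.
- **Anti-concentration** (Carbery and Wright, 2001). A nonzero real polynomial $p$ of degree at most $L$ in standard Gaussians satisfies $\Pr\{|p|\le t(\mathbb Ep^2)^{1/2}\}\le c_0Lt^{1/L}$, with $c_0$ absolute.

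### B.1 An Interpolation Inequality

Each unstable harmonic imposes one linear constraint on the input sequence. The next lemma shows when many such constraints force the first input to be small.

Let $L=mk$, and let $w_1,\dots,w_L\in\mathbb C$ be distinct with $|w_a|\le\varrho\le1/2$. For $\beta\in\mathbb C^{L\times m}$ define
$$\mathcal D(\beta)=\det\bigl[\beta_{a,i}w_a^t\bigr],$$
with rows $a\le L$ and columns $(i,t)$, $i\le m$, $0\le t<k$. This polynomial is homogeneous of degree $L$. Let $\|\mathcal D\|$ be the largest modulus of its coefficients.

**Lemma 9.** Suppose $|\beta_{a,i}|\le\Lambda$, and a bounded sequence $v_t\in\mathbb C^m$ satisfies $\sum_{t\ge0}w_a^t\beta_a^\top v_t=0$ for all $a$. Then $\|\mathcal D\|>0$, and for a constant $c_m$ depending only on $m$,
$$|\mathcal D(\beta)|\,|v_0|\le(c_m\Lambda)^L\varrho^k\|\mathcal D\|\sup_t|v_t|.$$

*Proof.* For a set $I$ of nodes, let $\mathcal V(I)$ be the modulus of its Vandermonde determinant. By Laplace expansion, the monomials of $\mathcal D$ correspond to partitions of the nodes into sets $I_1,\dots,I_m$ of size $k$. Their coefficients have modulus $\prod_l\mathcal V(I_l)>0$.

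Cramer's rule gives
$$\mathcal D(\beta)v_{0,i}=-\sum_{i'}\sum_{t\ge k}\mathcal D_{i,i',t}(\beta)\,v_{t,i'},$$
where $\mathcal D_{i,i',t}$ has column $(i,0)$ replaced by column $(i',t)$. Expand these determinants in the same way, and write $s_j(I)$ for the complete homogeneous symmetric polynomial of degree $j$ in $I$. By the generalized Vandermonde formula, each coefficient has modulus
$$|s_{t-k}(I_{i'})|\cdot\prod_{w\in I_i}|w|\cdot\prod_l\mathcal V(I_l).\tag{5}$$
If $i'=i$, all sets have size $k$, and (5) is at most $|s_{t-k}(I_i)|\varrho^k\|\mathcal D\|$.

If $i'\ne i$, then $|I_i|=k-1$, $|I_{i'}|=k+1$, and the other sets have size $k$. Interpolate $p(z)=\prod_{w\in I_i}(z-w)$ at the nodes $I_{i'}$ and evaluate at zero:
$$p(0)=\sum_{b\in I_{i'}}p(b)\prod_{w\in I_{i'}\setminus\{b\}}\frac{-w}{b-w}.$$
Taking moduli and multiplying by $\mathcal V(I_i)\mathcal V(I_{i'})$ gives
$$\prod_{w\in I_i}|w|\;\mathcal V(I_i)\mathcal V(I_{i'})\le\varrho^k\sum_{b\in I_{i'}}\mathcal V(I_i\cup\{b\})\,\mathcal V(I_{i'}\setminus\{b\}).$$
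All sets on the right have size $k$. So in both cases (5) is at most $(k+1)|s_{t-k}(I_{i'})|\varrho^k\|\mathcal D\|$.

There are at most $m^L$ partitions, each monomial has modulus at most $\Lambda^L$, and $\sum_j|s_j(I_{i'})|\le(1-\varrho)^{-k-1}\le2^{k+1}$. Summing proves the lemma. ∎

### B.2 Proof of Theorem 5

We may assume that $d$ is large. Write $N=N_d$ and $\hat B=C\mathsf B$, and let $\mathbf 1_i$ be the $i$th unit vector of $\mathbb R^m$. The constant $c>0$ may change from line to line.

**Step 1: the design.** With probability $1-O(d^{-2})$:

- **(E1)** $\frac M2I\preceq\Sigma\preceq2MI$ and $\sum_j(|\omega_j|^2+|e_j|^2)=O(M)$.
- **(E2)** For every $|\xi|\le1$ and $i\le m$, some $j$ has $|\xi_j-\xi|\le1/(2d^2)$ and $\|W_j-\mathbf 1_i\|_1\le1/4$.
- **(E3)** $\|\hat B-B_f\|\le1/d$.

Indeed, the array $(\omega_j-W_j)$ is the image of $(\omega_j)$ under a rank-$N$ orthogonal projection that depends only on the $\xi_j$. Markov's inequality gives $\sum_j|\omega_j-W_j|^2\le mNd^2$ with probability at least $1-d^{-2}$. Since $Nd^2=o(M)$, Chebyshev's inequality then gives (E1).

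For (E2), take a $1/(4d^2)$-net of the ball with $O(d^{2n})$ points. For each net point and each $i$, count the samples with $\xi_j$ within $1/(4d^2)$ of that point and $\|\omega_j-\mathbf 1_i\|_1\le1/8$. The mean count is at least $cMd^{-2n}\ge cd^{n+3}$. By Chernoff's bound, all counts exceed half their means except with exponentially small probability. Only $O(d^{n+2})$ samples have $\|\omega_j-W_j\|_1>1/8$, so (E2) follows.

Finally, $\hat B-B_f=\sum_je_jW_j^\top\Sigma^{-1}$ has conditional mean square $O(1/M)$, which gives (E3).

**Step 2: reduction to the limit model.** By (E3), $(A_0,\hat B)$ is controllable, uniformly in $d$. Almost surely each $\beta_\alpha$ is a nonconstant affine function of the noise, and so is nonzero. Thus $(\mathsf A,\mathsf B)$ is controllable.

An eigenvector of $\mathsf A+\mathsf BK_0C$ in $\ker C$ is an eigenvector of $\mathsf A$, so its eigenvalue is off the unit circle. The limit model therefore has a stabilizing Riccati solution $P$. By Lemma 3, the fitted LQR gain exists for small $\varepsilon$ and converges to the limit gain. It suffices to bound the limit gain, which we now call $K$.

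If $\rho_0<1$, then $A_H$ is Schur. The stabilizing solution is $\operatorname{diag}(P_x,0)$, where $P_x$ is the one for $(A_0+\hat BK_0,\hat B,Q,R)$. This pair is within $O(1/d)$ of $(A_f,B_f)$, which proves (a).

Now let $\rho_0>1$. In the variable $v=u+K_0Cz$, the model is $z^+=\mathsf Az+\mathsf Bv$. The stage cost
$$\mathcal L(x,v)=|x|_Q^2+|v-K_0x|_R^2$$
is a fixed positive definite form. Put $V(z)=z^\top Pz$, $S=R+\mathsf B^\top P\mathsf B$ and $K'=K-K_0C$. Completing the square in the Riccati equation gives
$$\mathcal L(Cz,v)+V(\mathsf Az+\mathsf Bv)=V(z)+|v+K'z|_S^2.\tag{6}$$
Taking $z=Jx$ and $v=0$ yields
$$|(KJ-K_0)x|_S^2\le\mathcal L(x,0)+V(JA_0x).\tag{7}$$
We bound the right side from above and $S$ from below.

**Step 3: the cost of a physical perturbation.** Let $q=e^{-h_d}\Delta_d$. This real polynomial has degree $N-n$, the moduli of its coefficients sum to at most $2^N$, and $q(A_H)=0$. Since $A_0$ is generic, Lemma 4 gives $\|q(A_0)^{-1}\|\le e^{O(d^n)}$.

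By uniform controllability there are $a_0,\dots,a_{n-1}\in\mathbb R^m$, of norm at most $e^{O(d^n)}|x|$, with
$$\sum_{l<n}A_0^l\hat Ba_l=-q(A_0)^{-1}A_0^Nx.$$
Define inputs by $\sum_{t<N}v_ts^{N-1-t}=q(s)\sum_{l<n}a_ls^l$. From $z_0=Jx$ they give
$$z_N=\mathsf A^NJx+q(\mathsf A)\sum_{l<n}\mathsf A^l\mathsf Ba_l=0.$$
The physical coordinates obey $x^+=A_0x+\hat Bv$, so they and the inputs stay below $e^{O(d^n)}|x|$. Summing (6) along this trajectory gives
$$V(Jx)\le e^{O(d^n)}|x|^2.\tag{8}$$

**Step 4: a well-conditioned family of harmonics.** Set $\eta=(\log\rho_0)/(8m)$. Fix a cube in $Y$ on which $|\ell_1y|\ge e^{-\eta}$. There is $c_1>1$, depending only on the cube and the $\ell_i$, with the following property. The coefficients in the basis $(\varphi_\nu)$ of any polynomial of degree at most $l$ are at most $c_1^l$ times its supremum on the cube. This follows from Bernstein's growth inequality in each variable and Cauchy's estimate on the torus $|\ell_iy|=1$.

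Decrease $\theta$ in (3) until $c_1^\theta\le e^{\eta/2}$. Discard fewer than $m$ indices from $\mathcal I_\theta$ to obtain a set $\mathcal I$ of size $L=mk=\Theta(d^n)$. Any $p=\sum_{\alpha\in\mathcal I}a_\alpha\varphi_\alpha$ equals $(\ell_1y)^{\lceil d/2\rceil}$ times a polynomial of degree at most $\theta d$. Therefore
$$\sup_Y|p|\ge c\,e^{-\eta d}\max_\alpha|a_\alpha|.\tag{9}$$

Condition on $(\xi_j,\omega_j)$ satisfying (E2). By (4), the array $\beta=(\beta_\alpha)_{\alpha\in\mathcal I}$ has the form $\beta^0+G\mathbf e$, where $\mathbf e=(e_j/\tau)_j$ is a real standard Gaussian vector. For a complex array $a=(a_{\alpha,i})$, put $p_i=\sum_\alpha a_{\alpha,i}\varphi_\alpha$. Then
$$|G^\top a|^2=\tau^2\sum_j\Bigl|\sum_iW_{j,i}\nabla p_i(A_0\xi_j)\Bigr|^2.$$
Let $\Gamma=\max_i\sup_Y|\nabla p_i|$, attained at the index $i$ and the point $A_0\xi$. Choose $j$ by (E2). Kellogg's inequality, applied to the real component of $\nabla p_i(A_0\,\cdot)$ in the maximizing direction, gives $|\nabla p_i(A_0\xi_j)|\ge\Gamma/2$. The $j$th inner sum thus has norm at least $\Gamma/2-\Gamma/4$.

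Each of the polynomials $p_1,\dots,p_m$ vanishes at zero, so its supremum on $Y$ is at most $\|A_0\|\Gamma$. With (9), this shows that
$$GG^*\succeq\kappa^2I,\qquad\kappa=c\,e^{-\eta d}/\sqrt L.\tag{10}$$

**Step 5: the determinant is not small.** Form $\mathcal D$ with the nodes $w_\alpha=\lambda^{-\alpha}$, $\alpha\in\mathcal I$. They are distinct, and we may take $\varrho=\rho_0^{-d/4}$, so that $\varrho^k=e^{-2\eta dL}$.

The part of $\mathcal D(\beta^0+G\mathbf e)$ of degree $L$ is $\mathcal D(G\mathbf e)=\sum_{|\nu|=L}b_\nu\mathbf e^\nu$. Expansion in Hermite polynomials gives
$$\mathbb E|\mathcal D(\beta)|^2\ge\sum_\nu|b_\nu|^2\nu!=\mathbb E|\mathcal D(G\zeta)|^2,$$
where $\zeta$ is a standard complex Gaussian vector. By (10), $G\zeta$ has the law of $\kappa\zeta'+Z$, with $\zeta'$ standard complex Gaussian and $Z$ independent of it. Monomials in $\zeta'$ are orthogonal, and translation by $Z$ does not change the top-degree coefficients. Hence
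$$\mathbb E|\mathcal D(\beta)|^2\ge\kappa^{2L}\|\mathcal D\|^2.$$
Apply the Carbery–Wright inequality with $t=(Ld^2)^{-L}$ to whichever of the real and imaginary parts has the larger second moment. With probability $1-O(d^{-2})$,
$$|\mathcal D(\beta)|\ge\tfrac12\Bigl(\frac{\kappa}{Ld^2}\Bigr)^L\|\mathcal D\|.\tag{11}$$

**Step 6: the cost of acting immediately.** Start from $z_0=0$, apply any input $v_0$, and use LQR thereafter. By (6), the total cost is $|v_0|_S^2$. Hence $|v_0|_S^2\ge c\sup_t|v_t|^2$.

The trajectory converges to zero. For $\alpha\in\mathcal I$, divide its $\alpha$th eigencoordinate at time $T$ by $(\lambda^\alpha)^{T-1}$ and let $T\to\infty$. This gives
$$\sum_{t\ge0}w_\alpha^t\,\beta_\alpha^\top\Sigma^{-1}v_t=0.$$
We have $|\nabla\varphi_\alpha|=O(d)$ on $Y$, so (4) and (E1) give $|\beta_{\alpha,i}|\le\Lambda=O(dM)$. Apply Lemma 9 to $\Sigma^{-1}v_t$ and use (11). Since $\Sigma$ has condition number at most $4$,
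$$|v_0|\le8\Bigl(\frac{c_m\Lambda Ld^2e^{-2\eta d}}{\kappa}\Bigr)^L\sup_t|v_t|.$$
The bracket is at most $e^{-\eta d+o(d)}$ because $\log M=o(d)$, and $L=\Theta(d^n)$. Therefore $S\succeq\exp(cd^{n+1})I$.

Together with (7) and (8), this gives $\|KJ-K_0\|\le\exp(-cd^{n+1})$. Finally, $F=A_0-B_f(KJ-K_0)$, so $\rho(F)>1$ for large $d$. The limit model does not depend on the dictionary, so one event serves for all dictionaries. ∎

## Appendix C. Proof of the Obstruction for Every Gain

**The limit model.** We first show that no gain has both $\rho(A_{\rm cl})\le1$ and $\rho(F)\le1$. Suppose one does. Then
$$(\rho_0-1)^N\le|\chi_{A_{\rm cl}}(\lambda_1)|\le(\rho_0+1)^N,\qquad|\chi_F(\lambda_1)|\ge(\rho_0-1)^n.$$
By (2), $0<|\Delta_d(\lambda_1)|\le e^{O(d^n)}$. If $\lambda_1>1$, both characteristic polynomials are positive at $\lambda_1$, so also $\Delta_d(\lambda_1)>0$. Each condition of Theorem 6 contradicts one of these facts.

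Under condition 1, Lemma 4 gives $\Delta_d(\lambda_1)=0$ or $|\Delta_d(\lambda_1)|\ge\exp(cd^{n+1})$. Under condition 3, $\lambda_1\cdot1$ is a harmonic, so $\Delta_d(\lambda_1)=0$. Under condition 2,
$$\Delta_2(\lambda_1)=(\lambda_1-\lambda_1^2)\prod_{i\ge2}\lambda_1(1-\lambda_i)\prod_{2\le i\le j}(\lambda_1-\lambda_i\lambda_j)\le0.$$
Here the first factor is negative. Both products are nonnegative, because the remaining eigenvalues lie in the closed unit disc and are closed under conjugation.

**Proof of Theorem 6(a).** Suppose the claim fails along a sequence $\varepsilon\to0$. There are then certified gains with $\rho(F)\le1$ and $|g(x)|\le r$ whenever $|x|\le\delta r$. Work in the coordinates of Lemma 3.

If a subsequence of these gains is bounded, a limit point has $\rho(A_{\rm cl})\le1$ and $\rho(F)\le1$ in the limit model. We have just excluded this, so $\|K\|\to\infty$.

The monomials are linearly independent on $\{|\xi|\le\delta\}$ and $\Phi_r\to\psi$ there, so $\sup_{|\xi|\le\delta}|K\Phi_r(\xi)|\to\infty$. Fix $U=(2+\|A_f\|)/|B_f|$. Since $\Phi_r(0)=0$, continuity eventually gives a point $|\xi|\le\delta$ with $|K\Phi_r(\xi)|=U$. At that point
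$$|g(r\xi)|/r\ge U|B_f|-\|A_f\|-O(r)>1,$$
a contradiction. ∎

**Proof of Theorem 6(b).** Each row $\beta_\alpha^\top\Sigma^{-1}$ is a rational function of the design. We show that it is not identically zero.

Controllability gives $\ell_iB_f\ne0$ for all $i$, so $p(\xi)=\nabla\varphi_\alpha(A_0\xi)^\top B_f$ is a nonzero polynomial. Choose $\xi_1,\dots,\xi_N$ with $\psi(\xi_j)$ independent, and $\xi_{N+1}$ with $p(\xi_{N+1})\ne0$. Set $\omega_{N+1}=1$ and all other $\omega_j=0$. The regression is then exact, and the row equals $p(\xi_{N+1})$. Hence $(\mathsf A,\mathsf B)$ is controllable for almost every design.

For such a design, the fitted pair is controllable for small $\varepsilon$, so certified gains exist. Monic Schur polynomials of degree $N$ have bounded coefficients. Ackermann's formula therefore bounds all certified gains uniformly as $\varepsilon\to0$. The compactness argument of (a) now shows that they all have $\rho(F)>1$.

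Every limit point of these gains has $\rho(A_{\rm cl})\le1$. By (2) and Lemma 4,
$$|\chi_F(\lambda_i)|\le e^{-h_d+O(d^n)}\quad\text{for all }i,\qquad|\chi_F(\lambda_1)|\ge e^{-h_d-O(d^n)}.$$
Finally, $\chi_F(\lambda_i)=(KJ-K_0)\operatorname{adj}(\lambda_iI-A_0)B_f$. By controllability, the vectors $\operatorname{adj}(\lambda_iI-A_0)B_f$ are nonzero eigenvectors of $A_0$, so they form a fixed basis. This proves the estimate for limit points. By compactness it holds for all small $\varepsilon$ after enlarging the constant. ∎

## Appendix D. Proofs of the Fixed-Scale Results

**Proof of Theorem 7.** Define the Carleman matrix $\mathsf M$ and an $N\times N_d$ matrix $T$ by
$$\psi(f(x,0))=\mathsf M\psi(x)+o(|x|^d),\qquad\Phi(x)=T\psi(x)+o(|x|^d).$$
The matrix $\mathsf M$ is block triangular with eigenvalues $\lambda^\alpha$. Accuracy gives $AT=T\mathsf M$, and state recovery gives $CT=[I\ \ 0]$. So $\ker T$ is $\mathsf M$-invariant and lies in $\ker[I\ \ 0]$. If $([I\ \ 0],\mathsf M)$ is observable, then $T$ is injective and every $\lambda^\alpha$ is an eigenvalue of $A$.

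Failure of observability is an algebraic condition on the Taylor coefficients, so one observable example suffices. Choose a real polynomial map $\pi(y)=y+O(|y|^2)$ in which every $\varphi_\alpha$, $1\le|\alpha|\le d$, has a nonzero vector coefficient. Take $f(x,0)=\pi(A_f\pi^{-1}(x))$ near zero, and write
$$\psi(\pi(y))=\sum_\alpha z_\alpha\varphi_\alpha(y)+o(|y|^d).$$
Then $\mathsf Mz_\alpha=\lambda^\alpha z_\alpha$, and $[I\ \ 0]z_\alpha$ is the coefficient of $\varphi_\alpha$ in $\pi$. The eigenvalues are distinct, so the pair is observable.

For (a), accuracy gives $AJ=JA_f$. Let $l$ be a left eigenvector of $A$ for $\lambda_1^2$. Then $lJ(A_f-\lambda_1^2I)=0$. Genericity gives $lJ=0$, and hence $lB=0$. This unstable mode is uncontrollable.

For (b), let $A_fv=\lambda_1v$. The eigenvalue $\lambda_1$ is simple for both $A$ and $A_f$, so we may normalize $wJv=1$. Then
$$\chi_{A-BK}(\lambda_1)=\chi_A'(\lambda_1)(KJv)(wB),\qquad\chi_F(\lambda_1)=\chi_{A_f}'(\lambda_1)(KJv)(wJB_f),$$
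and $wJB_f\ne0$ by controllability. Consequently
$$\chi_{A-BK}(\lambda_1)=\gamma\,\Delta_d(\lambda_1)\prod_j(\lambda_1-\mu_j)\,\chi_F(\lambda_1).$$
The left side has modulus at most $(\rho_0+1)^N$, and $|\chi_F(\lambda_1)|\ge(\rho_0-1)^n$. Lemma 4 and $N\ge N_d$ complete the proof. ∎

**Proof of Proposition 8.** Let $Z$ be an independent centered Gaussian with variance $\operatorname{Var}(u)/(a^2-1)$, so that $u+Z$ has the law of $aZ$. The polynomials $p_k(x)=\mathbb E_Z(x+Z)^k$ satisfy $\mathbb E_u\,p_k(ax+u)=a^kp_k(x)$.

In the coordinates $p_k(x)-p_k(0)$, the fitted matrix is therefore $A=\operatorname{diag}(a,\dots,a^d)$. Gaussian integration by parts gives
$$B_k=\mathbb E\,p_k'(ax+u)=ka^{k-1}\mathbb E(x+Z)^{k-1}>0,\qquad J_k=k\,\mathbb EZ^{k-1}.$$
The model is controllable, so certified gains exist. With $\vartheta^2=\operatorname{Var}(Z)/\operatorname{Var}(x+Z)<1$, comparison of Gaussian moments gives $0\le a^kJ_k/B_k\le a\vartheta^{k-1}$.

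Every gain satisfies $K_kB_k=\chi_{A-BK}(a^k)/\chi_A'(a^k)$. For a certified gain,
$$|\chi_{A-BK}(a^k)|\le a^{kd}(1+a^{-k})^d,\qquad|\chi_A'(a^k)|\ge a^{k(d-1)+(d-k)^2/2}\prod_{i\ge1}(1-a^{-i})^2.$$
Hence
$$|KJ|\le O(1)\sum_{k=1}^d\vartheta^k(1+a^{-k})^d\,a^{-(d-k)^2/2}.$$
The terms with $k\le d/2$ sum to at most $d\,2^da^{-d^2/8}$. For $k>d/2$ the factor $(1+a^{-k})^d$ is bounded, and those terms sum to $O(\vartheta^d)$. Thus $|KJ|=O(\vartheta^d)$, and $F=a-KJ>1$ for large $d$. ∎
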